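# A Short Proof of the Regularization Bound for the Discount Factor in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can benefit from training with a discount factor below the one used for evaluation. Hu, Yang, Zhao and Zhang (2022) quantify this trade-off for pessimistic value iteration in linear MDPs. This paper gives a short, self-contained proof of their theorem, with the same algorithm, the same bound and adaptively collected data. The proof consists of one identity for ridge regression, one union bound over a grid and one induction. The only result it quotes is Hoeffding's lemma. Two further results are not needed for the proof. First, the bound holds after an explicit number of iterations, whether or not the iteration converges. Second, their informal theorem on learning with a lower discount factor alone is false as stated.

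## 1. Introduction

An offline learner must choose a policy from a fixed dataset, and its estimation errors accumulate over the planning horizon. A lower discount factor shortens that horizon but biases the objective. The main formal theorem of Hu et al. (2022, Theorem 3.3) bounds the two costs together. With $N$ transitions, feature dimension $d$ and coverage coefficient $c^\dagger$, training at discount $\gamma$ and evaluating at $\gamma_e\ge\gamma$ loses at most

$$
\widetilde O\!\left(\frac{r_{\max}}{(1-\gamma)^2}\sqrt{\frac{c^\dagger d^3}{N}}\right)+\frac{\gamma_e-\gamma}{(1-\gamma)(1-\gamma_e)}\,r_{\max}.
$$

The difficulty is that every iteration reuses the same data, so the regression targets depend on the noise. The existing proof handles this with the machinery of online linear RL. We therefore ask:

> *How much of that machinery does the bound need?*

We show that elementary tools suffice, for three reasons. First, a Pythagorean identity for ridge regression bounds the weights, accounts for the ridge bias and reduces the estimation error to a scalar sum. Second, the theorem is trivial unless $N$ dominates the other parameters, so a single grid depending only on $N$ serves for all of them. Third, one induction both keeps the iterates bounded and compares them with the optimal value. Table 1 compares the two proofs.

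| Step | Hu et al. (2022), after Jin et al. (2021) | This paper |
|---|---|---|
| Concentration | Self-normalized inequality and determinant bound | Hoeffding's lemma |
| Weights and ridge bias | Separate estimates | Identity (5) |
| Data-dependent targets | Covering-number lemma | Rounding to multiples of $N^{-2}$ |
| Error propagation | Three-term decomposition | Induction (10) |
| Range of the iterates | Asserted | The same induction |
| Coverage | Eigenvalue computation | One trace inequality |

*Table 1. Ingredients of the two proofs.*

Hu et al. also state a second theorem, which they label informal. Section 3.3 gives a counterexample to it.

### 1.1 Related Works

**Role of Discount Factor.** Petrik and Scherrer (2008) and Jiang et al. (2015) explain why a shorter planning horizon can help. Our last step, which compares two discount factors, is taken from the latter. Rathnam et al. (2023) show that a uniformly lowered discount factor can perform poorly under uneven coverage.

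**Pessimism in Offline RL.** The closest proof is that of Jin et al. (2021), which Hu et al. adapt to discounted problems. It rests on the self-normalized inequality of Abbasi-Yadkori et al. (2011) and a covering lemma of Jin et al. (2020). We use neither result, but we keep the idea of Jin et al. (2020) of discretizing a value function through a vector and a matrix. Comparison by Bellman monotonicity is standard in tabular analyses (Rashidinejad et al., 2021; Li et al., 2024).

**Least-Squares Value Iteration.** Controlling least squares by an exponential moment and a union bound is classical. In RL it appears in Russo and Van Roy (2013), Wang et al. (2020) and, recently, Tran et al. (2026). That argument is usually run over a bounded function class. Here the estimator is unconstrained and the iterates are not truncated, and we obtain the necessary bounds from (5) and (10) at no extra cost. Our contribution is this arrangement of familiar tools. Fitted value iteration can diverge (Tsitsiklis and Van Roy, 1996). Our stopping argument adapts the ratio comparison for concave operators of Thompson (1963) and Krasnosel'skii (1964), with pessimism in place of monotonicity.

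## 2. Preliminaries

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, kernel $\mathcal P$, rewards in $[0,r_{\max}]$ and initial distribution $\mu_0$. Fix $0\le\gamma\le\gamma_e<1$ and put $V_{\max}=r_{\max}/(1-\gamma)$. Let $V^\pi_\gamma$ be the $\gamma$-discounted value function of $\pi$, and define

$$
V_\gamma(\pi)=\mathbb E_{s\sim\mu_0}V_\gamma^\pi(s),\qquad
\mathrm{SubOpt}(\pi;\gamma_e)=\max_{\pi'}V_{\gamma_e}(\pi')-V_{\gamma_e}(\pi).
$$

We write $(\mathbb BV)(s,a)=\mathbb E[r+\gamma V(s')\mid s,a]$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_\Lambda^2=x^\top\Lambda x$. As usual, measurability and the existence of greedy and optimal stationary policies are assumed.

**Definition 2.1 (Linear MDP).** There are known features $\phi(s,a)\in[-1,1]^d$, a vector $\theta$ and an $\mathbb R^d$-valued measure $\nu$ such that $\mathbb E[r\mid s,a]=\phi(s,a)^\top\theta$ and $\mathcal P(\cdot\mid s,a)=\phi(s,a)^\top\nu(\cdot)$. They are normalized by

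$$
\|\theta\|\le r_{\max}\sqrt d,\qquad \Big\|\int f\,d\nu\Big\|\le\sqrt d\quad\text{for all } f:\mathcal S\to[0,1].\tag{1}
$$

Thus $\mathbb BV=\phi^\top w_V$, where $w_V=\theta+\gamma\int V\,d\nu$.

Hu et al. take $d\nu=M\psi(s')\,ds'$. Condition (1) is the standard normalization, and they use it in the proof of their Lemma B.3. Their printed definition only bounds $\theta$, $M$ and $\psi$ separately. Appendix B.3 shows that the theorem is false under those bounds alone, so we read the definition as their proof does.

The dataset is $\{(s_\tau,a_\tau,r_\tau,s'_\tau)\}_{\tau=1}^N$. Given $(s_\tau,a_\tau)$ and all earlier transitions, the pair $(r_\tau,s'_\tau)$ is drawn from the MDP. This allows a single trajectory and adaptive data collection. Let $\Phi\in\mathbb R^{N\times d}$ have rows $\phi(s_\tau,a_\tau)^\top$, and let $\pi^*$ be optimal at discount $\gamma$. Fix $\xi\in(0,1)$.

**Assumption 2.2 (Coverage).** There is a constant $c^\dagger$ such that, with probability at least $1-\xi/2$, for all $s\in\mathcal S$,

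$$
\Sigma_{\pi^*,s}:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^*}\big[\phi(s_t,a_t)\phi(s_t,a_t)^\top\mid s_0=s\big]\preceq\frac{c^\dagger}{N}\Phi^\top\Phi.\tag{2}
$$

If the original assumption is read as holding for each $t$ separately, it implies (2) by averaging. Since $\phi^\top\nu(\mathcal S)\equiv1$, testing (2) on the vector $\nu(\mathcal S)$ gives $c^\dagger\ge1$.

### 2.1 Pessimistic Offline Algorithm

We use the parameters of Hu et al.:

$$
\Lambda=I+\Phi^\top\Phi,\qquad \zeta=\log\frac{4dN}{(1-\gamma)\xi},\qquad \beta=c\,dV_{\max}\sqrt\zeta,\qquad\Gamma=\beta\|\phi\|_{\Lambda^{-1}}.
$$

The ridge estimate of $w_V$ is $\widehat w_V=\Lambda^{-1}\Phi^\top y_V$, where $y_V=(r_\tau+\gamma V(s'_\tau))_{\tau\le N}$.

**Algorithm 1 (Pessimistic Value Iteration).** Start from $V_0=0$ and iterate

$$
Q_{k+1}=\phi^\top\widehat w_{V_k}-\Gamma,\qquad V_{k+1}=\max_aQ_{k+1}(\cdot,a).
$$

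On convergence, return a policy $\widehat\pi$ that is greedy for the limit $\widehat Q$.

Guarantees for $\widehat\pi$ apply whenever the algorithm returns a policy. Section 3.2 treats a fixed number of iterations.

## 3. Theoretical Analysis

Section 3.1 and Appendix A contain the complete proof of the main theorem. The other two subsections concern stopping and the informal second theorem.

### 3.1 Regularization Effect

We first bound the regression error for targets that may depend on the data.

**Lemma 3.1.** *Suppose $V_{\max}=1$ and $N\ge100d$. Let $\mathcal G$ be a fixed finite set of functions $\mathcal S\to[-1,1]$. With probability at least $1-\xi/2$, every $V:\mathcal S\to[-1,1]$ within sup-distance $1/N$ of $\mathcal G$ satisfies*

$$
\|\widehat w_V\|\le N,\qquad\|\widehat w_V-w_V\|_\Lambda^2\le2\log|\mathcal G|+18d\zeta.
$$

*Proof.* See Appendix A.1. ∎

Applying this along the iteration bounds the loss at the training discount by

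$$
\Delta:=\frac{2\beta}{1-\gamma}\sqrt{\frac{c^\dagger d}{N}}=\frac{2c\,r_{\max}}{(1-\gamma)^2}\sqrt{\frac{c^\dagger d^3\zeta}{N}}.\tag{3}
$$

**Lemma 3.2.** *Let $c\ge6$. Under Assumption 2.2, with probability at least $1-\xi$, we have $V_\gamma^{\pi^*}(s)-V_\gamma^{\widehat\pi}(s)\le\Delta$ for all $s\in\mathcal S$.*

*Proof.* See Appendix A.2. ∎

It remains to change the discount factor.

**Theorem 3.3 (Hu et al., 2022, Theorem 3.3).** *Let $c\ge6$. Under Assumption 2.2, with probability at least $1-\xi$,*

$$
\mathrm{SubOpt}(\widehat\pi;\gamma_e)\le\frac{2c\,r_{\max}}{(1-\gamma)^2}\sqrt{\frac{c^\dagger d^3\zeta}{N}}+\frac{\gamma_e-\gamma}{(1-\gamma)(1-\gamma_e)}\,r_{\max}.\tag{4}
$$

*Proof.* The last term equals $b=r_{\max}\sum_{t\ge0}(\gamma_e^t-\gamma^t)$, so $0\le V_{\gamma_e}(\pi)-V_\gamma(\pi)\le b$ for every policy $\pi$. By Lemma 3.2, every $\pi$ satisfies

$$
V_{\gamma_e}(\pi)\le V_\gamma(\pi^*)+b\le V_\gamma(\widehat\pi)+\Delta+b\le V_{\gamma_e}(\widehat\pi)+\Delta+b.\qquad∎
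$$

The range $c\ge6$ contains every constant allowed by the original proof, which requires $c^2/4\ge36+8\log(64c^2)$ and $c\ge1$.

### 3.2 Stopping the Iteration

Hu et al. argue that the update is a contraction when the ridge parameter is large, and then set that parameter to $1$. This does not establish convergence for the value actually used. With a larger absolute constant, convergence turns out to be unnecessary.

**Theorem 3.4.** *Let $c\ge56$. Under Assumption 2.2, with probability at least $1-\xi$, any policy $\pi_k$ that is greedy for $Q_k$ satisfies (4), simultaneously for all*

$$
k\ge k_0:=1+\left\lceil\frac{3\log N}{2(1-\gamma)}\right\rceil.
$$

*Proof.* See Appendix B.1. ∎

### 3.3 Pessimistic Effect

The informal Theorem 3.5 of Hu et al. concerns samples from a distribution $\rho$. It assumes that the feature second moment of an optimal policy is at most $c^\ddagger$ times that of $\rho$. It also assumes that transition probabilities other than $0$ and $1$ are bounded away from both. With $\zeta'=\log^2(c_2Nd/\xi)$ and $\varepsilon=c_1\sqrt{d\zeta'/N}$, it asserts that, with probability $1-\xi$,

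$$
\mathrm{SubOpt}(\widehat\pi;\gamma_e)\le\frac{c_3\,r_{\max}}{(1-\gamma_e)^2}\sqrt{\frac{c^\ddagger d^2\zeta'}{N}}.
$$

The learner plans in the maximum likelihood model, and that paper describes it in two ways.

- **(a)** In the main text, it uses the discount $(1-\varepsilon)\gamma_e$.
- **(b)** In the appendix, an adversary chooses $e(s,a)\in[0,1]$ with empirical mean at most $\varepsilon$. The adversary then lowers the discount to $(1-e)\gamma_e$, or redirects a fraction $e$ of each transition.

**Proposition 3.5.** *There is a three-state MDP satisfying these assumptions with the following property. For either learner, any $c_1,c_2,c_3>0$ and all large $N$, the assertion fails at $\xi=0.05$ for some $\rho$.*

*Proof.* See Appendix B.2. ∎

The improvement from $d^3$ to $d^2$ is nevertheless available to Algorithm 1 when the transitions are i.i.d. and Assumption 2.2 holds. Conditioning on all pairs $(s_\tau,a_\tau)$ fixes $\Lambda$, so Appendix A.2 needs to round only the vector $w$. Then $|\mathcal G|\le N^{4d}$, including the zero function, and Lemma 3.1 gives the bound $26d\zeta$. The same proof with $\beta=6V_{\max}\sqrt{d\zeta}$ yields (4) with $c=6$ and $d^2$ in place of $d^3$.

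## 4. Conclusion

The regularization bound for a lower discount factor follows from a ridge identity, a grid and an induction. The same regression lemma also gives an explicit stopping time. A uniformly lower discount factor, however, cannot replace the uncertainty penalty when only an optimal policy is covered.

Our argument leaves two questions: (i) Can $d^3$ be replaced by $d^2$ for Algorithm 1 with adaptive data and a smaller penalty? (ii) Do the iterates converge exactly, with high probability, whenever the bound is nontrivial?

## Appendix A. Missing Proofs for the Main Theorem

We use Hoeffding's lemma (Hoeffding, 1963): if a random variable $Y$ takes values in $[-1,1]$, then $\mathbb E\exp(x(Y-\mathbb EY))\le\exp(x^2/2)$ for all real $x$.

Let $L$ be the set of multiples of $N^{-2}$ in $[-N,N]$. For $N\ge3$ it has $2N^3+1\le N^4$ points.

### A.1 Proof of Lemma 3.1

For $|V|\le1$, let $\eta_V=y_V-\Phi w_V$ be the noise vector. Since $r_{\max}=1-\gamma$, the entries of $y_V$ lie in $[-1,1]$ and those of $\eta_V$ lie in $[-2,2]$. Applying (1) to the positive and negative parts of $V$ gives $\|w_V\|\le2\sqrt d$. Define

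$$
Z(u,V)=\|\eta_V\|^2-\|\eta_V-\Phi u\|^2.
$$

**The union bound.** For fixed $u$ and $V$, we have $Z/2=\sum_\tau(x_\tau\eta_{V,\tau}-x_\tau^2/2)$, where $x_\tau=\phi(s_\tau,a_\tau)^\top u$. Hoeffding's lemma, applied conditionally for $\tau=N,\dots,1$, gives $\mathbb E\exp(Z/2)\le1$. By Markov's inequality and a union bound, with probability at least $1-\xi/2$, all $\bar u\in L^d$ and $G\in\mathcal G$ satisfy

$$
Z(\bar u,G)\le2\log\big(2N^{4d}|\mathcal G|/\xi\big)\le2\log|\mathcal G|+8d\zeta.
$$

The rest of the proof is deterministic.

**The identity.** Take $u=\widehat w_V-w_V$. The normal equations read $\Lambda u=\Phi^\top\eta_V-w_V$, so $\|u\|_\Lambda^2=\eta_V^\top\Phi u-w_V^\top u$. Expanding the squares and using $\|u\|_\Lambda^2=\|u\|^2+\|\Phi u\|^2$ gives

$$
\|u\|_\Lambda^2+\|\widehat w_V\|^2+\|\eta_V-\Phi u\|^2=\|\eta_V\|^2+\|w_V\|^2.\tag{5}
$$

In particular, $\|u\|_\Lambda^2\le Z(u,V)+4d$. The right side of (5) is at most $4N+4d\le9N$. Hence each of $u$, $\widehat w_V$, $\eta_V$ and $\eta_V-\Phi u$ has length at most $3\sqrt N\le N$. This proves the first claim.

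**Rounding.** Round $u$ to $\bar u\in L^d$, and choose $G\in\mathcal G$ within $1/N$ of $V$. Replacing $(u,V)$ by $(\bar u,G)$ changes each entry of $\eta_V$ and of $\eta_V-\Phi u$ by at most $2/N+d/N^2\le3/N$. Each of these two vectors therefore moves by at most $3/\sqrt N$, and its squared length changes by at most $18+9/N\le19$. Since $\zeta\ge\log400>5$,

$$
\|u\|_\Lambda^2\le Z(\bar u,G)+38+4d\le2\log|\mathcal G|+18d\zeta.\qquad∎
$$

### A.2 Proof of Lemma 3.2

Rescaling the rewards rescales $\beta$, $\Delta$ and all iterates by the same factor, so assume $V_{\max}=1$. The claim is trivial if $\Delta\ge1$. Otherwise (3), $c^\dagger\ge1$ and $\zeta\ge1$ give

$$
\beta\le N,\qquad N\ge144d^3/(1-\gamma)^2.\tag{6}
$$

**The penalty dominates the error.** Call $V:\mathcal S\to[-1,1]$ *admissible* if

$$
V(s)=\sup_a\big\{\phi(s,a)^\top w-\|A\phi(s,a)\|\big\}\tag{7}
$$

for some $w\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ with entries in $[-N,N]$. Let $\mathcal G$ consist of the functions of the form (7) with entries in $L$, truncated to $[-1,1]$. Then $|\mathcal G|\le N^{8d^2}$. Rounding the entries shows that every admissible function is within $(d+d^{3/2})/N^2\le N^{-3/2}$ of $\mathcal G$.

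With probability at least $1-\xi$, both (2) and the conclusion of Lemma 3.1 hold. We work on this event. Every admissible $V$ then has $\|\widehat w_V\|\le N$ and $\|\widehat w_V-w_V\|_\Lambda^2\le34d^2\zeta\le\beta^2$. By Cauchy–Schwarz,

$$
\mathbb BV-2\Gamma\le\phi^\top\widehat w_V-\Gamma\le\mathbb BV.\tag{8}
$$

**The penalty is small along $\pi^*$.** By (2), $\Sigma_{\pi^*,s}\preceq c^\dagger\Lambda/N$. Jensen's inequality gives

$$
\mathbb E_{\pi^*}\Big[\sum_{t\ge0}2\gamma^t\Gamma(s_t,a_t)\,\Big|\,s_0=s\Big]\le\frac{2\beta}{1-\gamma}\sqrt{\operatorname{Tr}(\Lambda^{-1}\Sigma_{\pi^*,s})}\le\Delta.
$$

Let $U_k$ be the $k$-step value of $\pi^*$ for the reward $r-2\Gamma$. That is, $U_0=0$ and $U_{k+1}=(\mathbb BU_k-2\Gamma)(\cdot,\pi^*)$. The last display implies

$$
U_k\ge\max\{0,\;V_\gamma^{\pi^*}-\gamma^k\}-\Delta>-1.\tag{9}
$$

**The induction.** We claim that, for every $k$,

$$
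V_k\text{ is admissible and }V_k\ge U_k.\tag{10}
$$

For $k=0$, take $w=0$ and $A=0$. Suppose (10) holds for $k$. Then (8) gives

$$
\mathbb BU_k-2\Gamma\le Q_{k+1}\le\mathbb BV_k\le1,
$$

so $-1<U_{k+1}\le V_{k+1}\le1$. Moreover, $V_{k+1}$ has the form (7) with $w=\widehat w_{V_k}$ and $A=\beta\Lambda^{-1/2}$. Their entries lie in $[-N,N]$ because $\|\widehat w_{V_k}\|\le N$, $\beta\le N$ and $\Lambda\succeq I$. This proves (10).

If $V_k\to\widehat V$ pointwise, then $\widehat w_{V_k}$ converges, so $Q_k$ and $V_k$ converge uniformly. From (9) and (10), $\widehat V\ge V_\gamma^{\pi^*}-\Delta$. From (8), $\widehat V=\widehat Q(\cdot,\widehat\pi)\le(\mathbb B\widehat V)(\cdot,\widehat\pi)$. Iterating this inequality gives $\widehat V\le V_\gamma^{\widehat\pi}$, and the lemma follows. ∎

## Appendix B. Proofs of the Additional Results

### B.1 Proof of Theorem 3.4

As in Appendix A.2, assume $V_{\max}=1$ and $\Delta<1$. Put

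$$
\kappa=(2+\gamma)/3,\qquad t_k=\max\{\kappa^{k-1},N^{-1/2}\}\quad(k\ge1).
$$

Then $t_k=N^{-1/2}$ for $k\ge k_0$, and $k_0<N$ by (6). Enlarge $\mathcal G$ by adding, for all $G,G'\in\mathcal G$ and $k\le k_0$, the truncation to $[-1,1]$ of

$$
\tfrac14\big(G+(G'-G)/t_k\big).
$$

The enlarged set has at most $N^{17d^2}$ elements. Work on the event where (2) holds and Lemma 3.1 applies to this set. Writing $u_V=\widehat w_V-w_V$, every $V$ covered by that lemma satisfies $\|u_V\|_\Lambda\le\sqrt{52d^2\zeta}\le\beta/7$. The induction (10) now runs with $\frac87\Gamma$ in place of $2\Gamma$. All $V_k$ are therefore admissible, and

$$
Q_{k+1}\le\mathbb BV_k,\qquad V_k\ge V_\gamma^{\pi^*}-\gamma^k-\tfrac47\Delta.\tag{11}
$$

We next show that both orderings $(f,f')$ of the pair $(V_{k-1},V_k)$ satisfy

$$
f'-f\le t_k(2-f).\tag{12}
$$

This holds for $k=1$ because $t_1=1$. Assume it for $k$, fix an ordering, and set $g=f+(f'-f)/t_k$. The two instances of (12) give $-4\le f+f'-2\le g\le2$.

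Both $f$ and $f'$ are within $N^{-3/2}$ of the original $\mathcal G$, and $t_k\ge N^{-1/2}$. Hence $g/4$ is within $1/N$ of the enlarged set. Since $u_V$ is affine in $V$,

$$
\|u_g\|_\Lambda=\|4u_{g/4}-3u_0\|_\Lambda\le\beta.
$$

Let $TV=\sup_a(\phi^\top\widehat w_V-\Gamma)$ denote the update. The last bound gives $Tg\le\sup_a\mathbb Bg\le1+\gamma$. The map $T$ is pointwise convex, being a supremum of affine maps, and $f'=(1-t_k)f+t_kg$. Therefore

$$
Tf'-Tf\le t_k(1+\gamma-Tf)\le\kappa t_k(2-Tf),
$$

where the second inequality uses $Tf\ge-1$. As $\kappa t_k\le t_{k+1}$, this proves (12) for $k+1$.

For $k\ge k_0$, (12) gives $V_{k-1}\le V_k+3/\sqrt N$. By (11), $V_k\le(\mathbb BV_k)(\cdot,\pi_k)+3\gamma/\sqrt N$. Iterating this inequality yields

$$
V_k\le V_\gamma^{\pi_k}+\frac{3\gamma}{(1-\gamma)\sqrt N}.
$$

Also $\gamma^k\le\kappa^{k-1}\le N^{-1/2}$. Combining these bounds with (11),

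$$
V_\gamma^{\pi^*}-V_\gamma^{\pi_k}\le\frac47\Delta+\frac3{(1-\gamma)\sqrt N}\le\Delta.
$$

The last step uses (3) and $2\beta\ge7$. The change of discount in the proof of Theorem 3.3 completes the argument. ∎

### B.2 Proof of Proposition 3.5

Take $\gamma_e=1/2$. There is a start state $x$ with reward $0$, an absorbing good state with reward $1$, and an absorbing bad state with reward $0$. At $x$, actions $1$ and $2$ reach the good state with probabilities $1/2$ and $1/4$, and otherwise reach the bad state. Each absorbing state has one action. Use one-hot features for these four state-action pairs.

The regularity condition holds, and action $2$ has suboptimality $1/4$. The coefficient $c^\ddagger$ is at most the reciprocal of the smallest $\rho$-mass among the three pairs other than $(x,2)$.

**Learner (a).** We use the familiar rarely sampled lucky action (Jin et al., 2021; Rashidinejad et al., 2021). Let $\rho(x,2)=1/N$ and split the remaining mass equally. Then $c^\ddagger\le4$, so the asserted bound tends to $0$.

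With probability tending to $\exp(-1)/4>0.09$, the pair $(x,2)$ is sampled exactly once and leads to the good state. With probability tending to $1$, all other pairs are sampled and $(x,1)$ leads to the bad state at least once. On the intersection of these events, the fitted model prefers action $2$ at every positive discount.

**Learner (b).** Let $\rho(x,1)=\varepsilon/2$ and split the remaining mass equally. Then $c^\ddagger\le2/\varepsilon$, so the asserted bound is $O(\sqrt\varepsilon)$ and again tends to $0$.

With probability tending to $1$, the empirical frequency of $(x,1)$ is at most $\varepsilon$ and every other frequency is at least $1/4$. The adversary may then set $e(x,1)=1$, which gives action $1$ pessimistic value $0$. Every feasible $e$ is at most $4\varepsilon$ on the other pairs, so the pessimistic value of action $2$ tends to $1/4$ in probability. The learner therefore chooses action $2$ with probability tending to $1$. ∎

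### B.3 The Normalization Cannot Be Omitted

The printed definition of Hu et al. requires only $\|\phi\|_\infty,\|\psi\|_\infty\le1$ and $\|M\|_2,\|\theta\|\le\sqrt d$. We show that these bounds do not imply (4) for any $c>0$.

Take $\gamma=\gamma_e=1/2$ and $r_{\max}=1$. There is a start state $x$, together with $m\ge2$ good states and $m$ bad states. Good states have reward $1$, and all others have reward $0$. Good states and the pair $(x,1)$ lead to a uniformly random good state. Bad states and the pair $(x,2)$ lead to a uniformly random bad state.

In $\mathbb R^4$, put $\phi(x,1)=2\mathbf e_1/m$ and $\phi(x,2)=\mathbf e_2/m$. Put $\phi=\mathbf e_3$ on good states and $\phi=\mathbf e_4$ on bad states. The printed bounds hold with

$$
\theta=\mathbf e_3,\qquad\psi=(\mathbf 1_{\rm good},\mathbf 1_{\rm bad})^\top,\qquad M^\top=\begin{pmatrix}1/2&0&1/m&0\\0&1&0&1/m\end{pmatrix}.
$$

Sample each of the four feature vectors $N/4$ times, so that (2) holds with $c^\dagger=4$. Fix $N$ large enough that $\Delta<1$. On the good and bad states, Algorithm 1 reduces to scalar contractions that do not depend on $m$. As $m\to\infty$,

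$$
\widehat Q(x,1)=-2\beta/m+O(m^{-2}),\qquad\widehat Q(x,2)=-\beta/m+O(m^{-2}).
$$

For large $m$ the algorithm chooses action $2$, whose suboptimality is $1>\Delta$. ∎
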